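\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\indi}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

\begin{document}

\begin{center}
\Large\bf Bounded-Velocity Control of Multiple Resources in Merit Order:\\ Universality and PSPACE-Completeness
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study resources whose nonnegative capacities change at bounded rates and serve one Brownian demand in order of decreasing reward. All coefficients are constant, and the objective is the expected discounted net-benefit. We prove that this model is universal: every multistage stochastic linear program with bounded decisions, Gaussian right-hand sides and linearly penalized constraints reduces to it, with polynomial overhead and any inverse-polynomial additive error. Consequently, when the number of resources is part of the input, approximating the optimal value to within a constant additive error is PSPACE-complete, even for unary data. Near-optimal policies then cannot always be given by polynomial-size circuits, unless $\PSPACE=\mathrm{MA}$. These results hold when rewards, costs and net-benefits are all strictly ordered, and, without the ordering of costs and net-benefits, when adjustments are free. On the positive side, for data normalized to unit scale, $O(\varepsilon^{-7})$ contracts that share adjustments in fixed ratios come within $\varepsilon$ of the optimum, for any number of resources. The normalized problem therefore has an additive polynomial-time approximation scheme, but no fully polynomial one unless $\mathrm{P}=\PSPACE$.
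\end{abstract}

\section{Introduction}

Many systems meet an uncertain demand from several kinds of capacity, which differ in what they earn, what they cost and how fast they can be adjusted. Gao, Lu, Sharma, Squillante and Bosman~\cite{Gao} formulate this as a bounded-velocity control problem with Brownian demand. For one primary resource they find an optimal two-threshold policy, whose thresholds solve two scalar equations. For several primary resources they impose a contract that fixes the ratios of the capacities, so that the problem is again one-dimensional. Their reason, given without proof, is that the unrestricted problem is ``inherently prohibitive'' to solve.

There are grounds to doubt this. The problem is convex and time-homogeneous, and its noise is one-dimensional. The input contains no matrix, network or time series, only seven numbers per resource and a few global constants. A closely related model has an explicit solution with several resources~\cite{ChoMeyn}. We show that the assessment in~\cite{Gao} is nevertheless right. When the resources are used in order of reward, the problem without a contract can express general multistage stochastic programs, and it is PSPACE-complete.

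\subsection{Motivating applications}

A data center sends work to its most valuable servers first and can bring each server class up or down only gradually. A services firm uses its own staff before partners and contractors, and can hire from each source at a limited rate. These are the applications in~\cite{Gao}; generation reserves with different ramp rates give another~\cite{ChenChoMeyn}. In each case an operator would like to know whether a compact rule can recover nearly all of the benefit given up by tying the resources together.

\subsection{Related work}

The bounded-velocity follower goes back to Bene\v{s}, Shepp and Witsenhausen~\cite{BSW}, and~\cite{Gao} is the closest work to ours. Cho and Meyn~\cite{ChoMeyn} obtain affine switching curves for several sources serving Brownian demand, in a model where capacity can be shed instantly; see also~\cite{ChenChoMeyn}.

Hardness is classical for stochastic control problems with combinatorial structure, such as games against nature~\cite{Pap} and queueing networks and restless bandits~\cite{PT}. Among convex problems, two-stage stochastic linear programming is \#P-hard~\cite{DS,HKW}; see~\cite{Buchheim} for a recent refinement and~\cite{SHK} for a recent account of the multistage case. The PSPACE-hardness result of Dyer and Stougie~\cite{DS} lets decisions affect probabilities. These reductions write the hard instance into transition rules or constraint matrices, and neither is available here.

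We borrow several tools. The source of hardness is the interactive proof for PSPACE~\cite{LFKN,Shamir}, in Shen's form~\cite{Shen}. Condon et al.~\cite{CFLS} used proof systems to show that nonconvex stochastic optimization problems are hard to approximate. One step of our reduction adapts the chattering approximation from relaxed control~\cite{Warga}. Our polynomial-space algorithm evaluates gradient iterates on a scenario tree recursively, an idea that appears in~\cite{ZJ}.

\subsection{Our contributions}

The main result, Theorem~\ref{thm:univ}, embeds multistage programs with bounded decisions, Gaussian right-hand sides and linear penalties in the constant-coefficient allocation model. Its proof has three parts. Partial sums of capacities act as a memory from which arbitrary linear forms can be read. A net demand that sweeps rapidly across the resources gives each partial sum its own time-dependent cost. Finally, further resources with constant coefficients generate that sweep through their own near-optimal entry and exit.

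Theorem~\ref{thm:pspace} deduces that additive approximation of the value is PSPACE-complete for unary data. Corollary~\ref{cor:policy} excludes succinct near-optimal policies unless $\PSPACE=\mathrm{MA}$. Theorem~\ref{thm:pool} shows that, for normalized data and fixed accuracy, a bounded number of contracts suffices. The hardness results concern worst-case instances and inverse-polynomial relative accuracy. They do not exclude constant-factor approximations.

Section~\ref{sec:model} defines the models, Sections~\ref{sec:main} and~\ref{sec:pool} state the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Mathematical Models}\label{sec:model}

\subsection{System model: Multiple primary resources}

Demand is $D(t)=d+bt+\sigma W(t)$, where $W$ is a standard Brownian motion. Primary resource $i\in\{1,\dots,n\}$ has capacity $P_i(t)$. It earns $\cR_i\ge0$ per unit of demand served and costs $\cC_i\ge0$ per unit of capacity held. Increasing and decreasing its capacity cost $\cI_i\ge0$ and $\cD_i\ge0$ per unit. A fully flexible secondary resource serves the remaining demand, with unit net-benefit $\cN_s=\cR_s-\cC_s$. We write $\cN_i=\cR_i-\cC_i$ and assume $\cR_1\ge\dots\ge\cR_n\ge\cN_s\ge0$.

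Let $Q_k=P_1+\dots+P_k$. Demand is served in \emph{merit order}: resource $1$ serves $Q_1\wedge D$, resource $k\ge2$ serves $Q_k\wedge D-Q_{k-1}\wedge D$, and the secondary resource serves $(D-Q_n)^+$. Put $\cR_{n+1}=\cN_s$ and call $c_k=\cR_k-\cR_{k+1}\ge0$ the \emph{weight} of position $k$. The net-benefit rate is then
\begin{equation}\label{eq:rate}
N(P,D)=\cR_1D-\sum_{k=1}^n c_k(D-Q_k)^+-\sum_{i=1}^n\cC_iP_i .
\end{equation}
For $n=1$ this is the rate used in~\cite{Gao}. That paper does not write out a model without a contract. We use merit order because it maximizes the reward from given capacities, and we add the physical requirement that capacities be nonnegative.

\subsection{Reference model: Multistage programs}

A \emph{multistage program} $S$ has variables $v_1,\dots,v_m$, listed in time order. Each is a chance variable or a decision. The chance variables are independent standard normals. A strategy makes each decision a Borel function of the earlier chance variables, with values in $[0,1]$. Given vectors $a_0,a_e\in\R^m$ and numbers $\gamma_e$, where $e$ ranges over a finite set, we define
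\[
F(v)=\langle a_0,v\rangle+\sum_e\big(\langle a_e,v\rangle-\gamma_e\big)^+,\qquad \val(S)=\inf_{\text{strategies}}\E F(v).
\]
This is a multistage stochastic linear program with an arbitrary constraint matrix, Gaussian right-hand sides and linear penalties for violations.

\section{Main Results: Multiple Primary Resources without Contract}\label{sec:main}

\subsection{Problem formulation}

We measure time so that the discount rate is one. Fix initial capacities $p_i\ge0$ and velocity bounds $\theta_{\ell,i}\le0\le\theta_{u,i}$. A policy is an absolutely continuous process $P$, adapted to the filtration of $W$, such that
\[
P_i(0)=p_i,\qquad P_i(t)\ge0,\qquad \theta_{\ell,i}\le\dot P_i(t)\le\theta_{u,i}.
\]
We wish to find $J^*=\sup_PJ(P)$, where
\[
J(P)=\E\int_0^\infty e^{-t}\Big[N(P(t),D(t))-\sum_i\big(\cI_i\dot P_i(t)^++\cD_i\dot P_i(t)^-\big)\Big]dt .
\]

\subsection{Preliminaries}

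In computational statements all data are rational. The \emph{size} of an instance or program is the least integer that bounds the number of its data, their absolute values and a common denominator. Polynomial size therefore means polynomial length in unary notation.

We consider two classes of instances. In both, $D(t)=d+W(t)$ with $d>0$, the bounds satisfy $\theta_{\ell,i}<0<\theta_{u,i}$, and $\cR_1>\dots>\cR_n>\cR_s$.

\medskip
\noindent\textbf{Class (A):}\quad $\cC_1>\dots>\cC_n>\cC_s>0$ and $\cN_1>\dots>\cN_n>\cN_s>0$.

\smallskip
\noindent\textbf{Class (B):}\quad $\cI_i=\cD_i=0$ and $\cN_i>\cN_s>0$ for all $i$.
\medskip

\noindent Class (A) has the full ordering of resources described in~\cite{Gao}. In Class (B) adjustments are free.

We call $\cR_i,\cC_i,\cI_i,\cD_i,\cN_s$ the \emph{economic data} and $p_i,\theta_{u,i},|\theta_{\ell,i}|$ the \emph{physical data}. An instance has \emph{scale} $(A_1,A_2)$ if each economic datum is at most $A_1$, the physical data sum to at most $A_2$, and $|d|+|b|+\sigma\le A_2$.

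\begin{lemma}\label{lem:stab}
Consider two instances of scale $(A_1,A_2)$ with the same $n$ and the same demand. Suppose that corresponding economic data differ by at most $\eta$, and that the absolute differences of the physical data sum to at most $\eta'$. Then the optimal values differ by at most $3A_2\eta+A_1\eta'$.
\end{lemma}

\subsection{Universality}

\begin{theorem}\label{thm:univ}
Fix Class (A) or Class (B). Given a multistage program $S$ and a positive integer $1/\varepsilon$, one can compute an instance in that class and a rational number $\kappa$ such that
\[
\big|\kappa-J^*-\val(S)\big|\le\varepsilon .
\]
The running time and the size of the instance are polynomial in the size of $S$ and $1/\varepsilon$.
\end{theorem}

Thus constant coefficients, scalar noise and the nested form of~\eqref{eq:rate} do not make the problem easier than a general multistage program, up to polynomial factors.

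\subsection{Computational complexity}

\begin{theorem}\label{thm:pspace}
For every instance, $J^*$ can be computed to within $\varepsilon$ in space polynomial in the size and $1/\varepsilon$. Given an instance in unary and a rational $\bar J$, it is PSPACE-complete to distinguish $J^*\ge\bar J+1$ from $J^*\le\bar J$. This remains true within Class (A) and within Class (B).
\end{theorem}

Since $|J^*|$ is polynomially bounded in the size, there is no fully polynomial approximation scheme, additive or relative, unless $\mathrm P=\PSPACE$.

One might still hope that good policies are simple to describe, even if they are hard to find. A \emph{digital policy} of length $L$ uses at most $L$ time slots of length $1/q$, for an integer $q\le L$, and a Boolean circuit of size at most $L$. At the start of each slot, the circuit reads the slot number and binary roundings of the demand at the slot boundaries so far. It outputs velocities, which are clipped to their bounds. A capacity that reaches zero stays there for the rest of the slot, and all capacities are frozen after the last slot. This covers threshold rules and neural networks implemented in finite precision.

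\begin{corollary}\label{cor:policy}
Fix Class (A) or Class (B). If every instance in the class has a digital policy of length polynomial in its size with $J(P)\ge J^*-1/4$, then $\PSPACE=\mathrm{MA}$, and so the polynomial hierarchy collapses. If such a policy can be found in randomized polynomial time, then $\PSPACE=\mathrm{BPP}$.
\end{corollary}

The first assertion allows unlimited offline computation.

\section{Main Results: Multiple Primary Resources with Several Contracts}\label{sec:pool}

A \emph{system of contracts} is a partition of the resources into groups, with shares $w_i\ge0$ that sum to one in each group. A policy obeys it if
\[
\dot P_i=w_i\sum_{j\in G}\dot P_j\qquad\text{for every group $G$ and every $i\in G$.}
\]
Each group thus shares its adjustments as under the contract of~\cite{Gao}, and demand is still served in merit order. An instance is \emph{normalized} if it has scale $(1,1)$. This can always be arranged by changing the units of money and capacity.

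\begin{theorem}\label{thm:pool}
Consider a normalized instance and a positive integer $1/\varepsilon$. There is a system of at most $(1+1/\varepsilon)^7$ contracts such that the supremum of $J$ over policies obeying it is at least $J^*-10\varepsilon$. For rational data of binary length $L$, the value $J^*$ can be computed to within $\varepsilon$ in time $\poly(L,1/\varepsilon)+2^{\poly(1/\varepsilon)}$.
\end{theorem}

The form of this running time is essentially necessary. Normalizing the instances of Theorem~\ref{thm:pspace} leaves an inverse-polynomial gap. A running time of $\poly(L)\,2^{(1/\varepsilon)^{o(1)}}$ would therefore decide quantified Boolean formulas of length $k$ in time $2^{k^{o(1)}}$, contrary to the exponential time hypothesis.

\section{Conclusions}\label{sec:concl}

For normalized merit-order allocation, a bounded number of contracts achieves any fixed accuracy, while inverse-polynomial accuracy is PSPACE-complete. Our hard instances use the constraint $P_i\ge0$, and their total velocity is large compared with the volatility. We do not know whether a fully polynomial scheme exists when that ratio is bounded.

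\appendix
\section{Proofs of Results in Section~\ref{sec:main}}

We first prove Lemma~\ref{lem:stab}. We then prove Theorem~\ref{thm:univ} in six steps. Steps 1--3 turn the program into a tracking problem with time-dependent costs. Step 4 moves the time dependence into the mean demand, and Step 5 removes it. Step 6 places the instance in the required class.

Each step changes the optimal value by a known constant and an error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. A constant is \emph{known} if it can be approximated to within $\varepsilon$ in polynomial time; ours are integrals of explicit piecewise elementary functions. When a parameter is chosen \emph{large} (or \emph{small}), it is an integer (or the reciprocal of an integer) that is polynomial in $1/\varepsilon$ and the size of the data chosen earlier. There are boundedly many such choices, so all sizes stay polynomial. We often use
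\begin{equation}\label{eq:tail}
(|z|-a)^+\le z^2/(4a),\qquad a>0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stab}}

Take a policy $P$ for one instance. Clip its velocities to the bounds of the other, integrate from the other initial capacities, and take positive parts. This gives a policy $P'$ with $(\dot P_i')^\pm\le\dot P_i^\pm$ almost everywhere and $\int_0^\infty e^{-t}\|P'-P\|_1\,dt\le\eta'$. The function $N$ is $A_1$-Lipschitz in each $P_i$, so the loss is at most $A_1\eta'$.

Now change the economic data. The amounts served have absolute values summing to $|D|$, and $\E\int_0^\infty e^{-t}|D|\,dt\le A_2$. Hence the rewards, the holding costs and the adjustment costs each change by at most $A_2\eta$. Exchanging the two instances completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:univ}: Step 1 (sums of variables)}

A \emph{hinge} is a function $z\mapsto\text{const}+\lambda z+\omega(z-\gamma)^+$ with $\omega\ge0$. Let $q$ be a common denominator of the data of $S$, and let $l_0\ge1$ be an integer bounding all $|qa_{e,j}|$, including $e=0$. After the original variables, append decisions $v^+_{j,l}$ and $v^-_{j,l}$, $1\le l\le l_0$, intended to equal $v_j$ and $-v_j$. In $F$, replace each $a_{e,j}v_j$ by $q^{-1}$ times a sum of $|qa_{e,j}|$ distinct copies of the appropriate sign. Remove the bounds on the decisions and add $\Lambda_0\Pi$ to the cost, where $\Lambda_0=\sum_{e,j}|a_{e,j}|$ (again including $e=0$) and
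\[
\Pi=\sum_{j,l}\big(|v_j+v^-_{j,l}|+|v^-_{j,1}+v^+_{j,l}|\big)+\sum_{\text{original decisions }j}\big((v_j-1)^++(-v_j)^+\big).
\]
Renumber all variables as $v_1,\dots,v_m$. The new cost has the form
\[
\widetilde F(v)=\sum_ef_e\Big(\sum_{j\in A_e}v_j\Big),
\]
with hinges $f_e$ and index sets $A_e$. It has two properties.

\emph{(i)} Every strategy for $S$ extends, by exact copying, to one with $\widetilde F=F$ and $|v_j|\le1+\Xi$. Here $\Xi$ is the sum of the absolute values of the chance variables.

\emph{(ii)} Suppose that $v$ is integrable and adapted to a filtration $(\cG_j)$, and that each chance variable $v_j$ is standard normal and independent of $\cG_{j-1}$. Then $\E\widetilde F(v)\ge\val(S)$.

To prove (ii), let $\hat v$ be the vector of original variables, with decisions clipped to $[0,1]$. Each copy is within $\Pi$ of $\pm\hat v_j$, so $\widetilde F(v)\ge F(\hat v)$. The chance variables after $j$ are jointly independent of $\cG_j$. Hence the conditional expectation of $\hat v$ given all chance variables is a strategy for $S$, and Jensen's inequality gives (ii).

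\subsection{Proof of Theorem~\ref{thm:univ}: Step 2 (partial sums as memory)}

Let $r=2m$. Consider registers $0,1,\dots,r$, initially zero, and let $Z_k$ be the sum of registers $0,\dots,k$. We allow three instructions.
\begin{itemize}
\item $\mathsf{write}(i)$, for $i\ge1$: the controller adds to register $i$ an amount of its choice, based on the past.
\item $\mathsf{wait}$: a standard normal, independent of the past, is added to register $0$.
\item $\mathsf{test}(k,f)$: the controller pays $f(Z_k)$.
\end{itemize}
Let $\Lambda_1$ be the sum of the Lipschitz constants of the $f_e$. Let $\mathsf{check}(k)$ mean $\mathsf{test}(k,\Lambda_1|\cdot|)$. Let $\mathsf{clean}$ mean $\mathsf{write}(2j-1)$ for $j=1,\dots,m$, followed by $\mathsf{check}(2j)$ for $j=1,\dots,m$. We use the following fixed schedule.
\begin{enumerate}
\item For $j=1,\dots,m$: if $v_j$ is a decision, do $\mathsf{write}(2j)$. Otherwise do $\mathsf{clean}$, $\mathsf{wait}$, $\mathsf{write}(2j)$, $\mathsf{check}(2j)$.
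\item For each $e$: do $\mathsf{clean}$. Then, for $j\in A_e$ in \emph{decreasing} order, do $\mathsf{write}(2j-1)$ and $\mathsf{check}(2j-1)$. Finally do $\mathsf{test}(r,f_e)$.
\end{enumerate}
Register $2j$ is written once and stores the $j$th variable. Register $2j-1$ normally cancels it, and exposes it when it is to be read.

Consider any run with integrable amounts, and let $v_j'$ be the final content of register $2j$. For a decision put $v_j=v'_j$. For a chance index put $v_j=-\xi$, where $\xi$ is the normal added by its $\mathsf{wait}$. If $G$ and $T$ are the checked values of $Z_{2j}$ just before and after that $\mathsf{wait}$, then $T=G+\xi+v'_j$. Thus $|v'_j-v_j|\le|G|+|T|$.

Now fix $e$. Let $G_j$ be the value of $Z_{2j}$ checked in its $\mathsf{clean}$, and let $T_j$ be the value of $Z_{2j-1}$ checked afterwards. Because the order is decreasing, $Z_{2j-1}$ still equals $G_j-v'_j$ just before register $2j-1$ is written. The amount written is therefore $T_j-G_j+v'_j$, and the final test sees
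\begin{equation}\label{eq:read}
Z_r=\sum_{j\in A_e}v'_j+G_m+\sum_{j\in A_e}(T_j-G_j).
\end{equation}
If $m\in A_e$, the two terms $G_m$ cancel. In all cases $|Z_r-\sum_{j\in A_e}v_j|$ is at most the sum of the absolute values checked during the whole run. By the choice of $\Lambda_1$, the run costs at least $\widetilde F(v)$. By (ii), its expected cost is at least $\val(S)$.

Conversely, take a strategy as in (i). Write its decisions into the even registers, treat the numbers $-\xi$ as its chance variables, and choose all other amounts so that every check vanishes. By~\eqref{eq:read}, this \emph{exact run} costs $\widetilde F(v)=F(v)$. Every register stays within $1+2\Xi$ of zero, so every amount written has absolute value at most $2+4\Xi$.

\subsection{Proof of Theorem~\ref{thm:univ}: Step 3 (continuous time)}

Suppose the schedule has $K$ instructions, and put $\sigma=2K$. Starting at time $0$, assign consecutive intervals to the instructions: length $1/(4K^2)$ to each $\mathsf{wait}$, and length $\delta$ to each other instruction. Here $1/\delta$ is a multiple of $4K^2$. The schedule ends before time $1/2$.

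Let $\Lambda_2$ be the sum of the Lipschitz constants of all tests, including checks. For an integer $B$, put $\theta=6B/\delta$. The controls are now adapted processes $x_1,\dots,x_r$ with
\begin{equation}\label{eq:x}
x_i(0)=0,\qquad0\le\dot x_i\le\theta,\qquad\text{and we set}\quad Z_k(t)=\sigma W(t)+x_1(t)+\dots+x_k(t).
\end{equation}
Define a continuous piecewise-linear price $y_i\ge0$ on $[0,1]$ as follows. On $[0,1/2]$ it equals $\Lambda_2$, except on the interval of each $\mathsf{write}(i)$. There it falls to zero over the first third, is zero on the middle third, and rises back over the last third. On $[1/2,1]$ it falls linearly to zero.

The controller pays $\sum_i\int_0^1y_i\dot x_i\,dt$. For each $\mathsf{test}(k,f)$ it also pays the average of $f(Z_k(t)-B\nu)$ over the interval of that test, where $\nu$ is the number of earlier writes to registers $1,\dots,k$.

Any control defines a run of the schedule. The amount of a $\mathsf{write}(i)$ is the increment of $x_i$ over its interval, minus $B$. The normal of a $\mathsf{wait}$ is the increment of $\sigma W$. During a test, $Z_k(t)-B\nu$ differs from the partial sum of the run by two terms. The first is movement of the $x_i$ outside their write intervals. This is charged $\Lambda_2$ per unit, which covers any saving in the tests. The second is noise accumulated outside the waits, whose mean absolute value is at most $\sigma\sqrt{K\delta}$. The expected cost is therefore at least $\val(S)-\Lambda_2\sigma\sqrt{K\delta}$.

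Conversely, take an exact run. Clip each amount to $[-B,B]$, add $B$, and move by the result at constant speed during the middle third of the write interval. This satisfies~\eqref{eq:x} and incurs no price. By~\eqref{eq:tail}, its expected cost exceeds that of the run by at most
\[
\Lambda_2\big(\sigma\sqrt{K\delta}+K\,\E(2+4\Xi)^2/B\big).
\]
Choose $\delta$ small and $B$ large, so that both errors are at most $\varepsilon$.

Finally, $\int_0^1y_i\dot x_i\,dt=-\int_0^1\dot y_i(Z_i-Z_{i-1})\,dt$, and $Z_0=\sigma W$ has mean zero. Up to a known constant, the expected cost is thus
\[
V_1(x)=\E\int_0^1\sum_{k=1}^r\Big[\lambda_k(t)Z_k(t)+\omega_k(t)\big(Z_k(t)-\gamma_k(t)\big)^+\Big]dt .
\]
Here $\lambda_k$, $\omega_k\ge0$ and $\gamma_k$ are step functions on the grid of mesh $\delta/3$.

\subsection{Proof of Theorem~\ref{thm:univ}: Step 4 (a sweeping demand)}

We regard $\Delta-x_i$ as the capacity of a resource, for a large $\Delta$. We shall construct constants $c,h_i$ and a continuous piecewise-linear function $g$, and consider
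\[
V_2(x)=\E\int_0^3e^{-t}c\sum_{k=1}^r\big(g(t)-k\Delta+Z_k(t)\big)^+dt+\E\int_0^\infty e^{-t}\sum_{i=1}^rh_i\big(\Delta-x_i(t)\big)dt .
\]
The controls satisfy~\eqref{eq:x} on $[0,\infty)$ and $x_i\le\Delta$. Note that $g-k\Delta+Z_k$ is the excess of the demand $g+\sigma W$ over the first $k$ capacities.

Extend $\lambda_k,\omega_k,\gamma_k$ by zero to $t>1$ and to $k=r+1$. Take a positive integer $\Gamma\ge6\max_{k,t}(|\lambda_k|+\omega_k)$, and define
\[
c=2(r+1)\Gamma,\qquad h_i=\Gamma\sum_{k=i}^r(r+1-k),\qquad \chi(t)=\indi{t\le1}+\frac{\indi{1<t\le2}}{1-e^{-1}} .
\]
Put $s_0=c$ and $s_k(t)=(r+1-k)\Gamma\chi(t)+e^t\lambda_k(t)$ for $1\le k\le r+1$. Let $\mu_t$ be the measure with
\begin{align*}
&\text{mass }e^t\omega_k/c&&\text{at }k\Delta-\gamma_k,&&1\le k\le r,\\
&\text{mass }(s_k-s_{k+1}-e^t\omega_{k+1})/c&&\text{at }(k+\tfrac12)\Delta,&&0\le k\le r.
\end{align*}
These masses are nonnegative, by the choice of $\Gamma$ and because $\chi<2$. They sum to $(s_0-s_{r+1})/c=1$. For $t>2$ all the mass is at $\Delta/2$.

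Take $\Delta\ge\max(3\theta,2\max|\gamma_k|)$ and fix $k$. Apart from the atom $k\Delta-\gamma_k$, every atom is at distance at least $\Delta/2$ from $k\Delta$, and those above $k\Delta$ have total mass $s_k/c$. Hence
\begin{equation}\label{eq:avg}
c\int(y-k\Delta+z)^+\mu_t(dy)=\kappa_k(t)+s_k(t)z+e^t\omega_k(t)\big(z-\gamma_k(t)\big)^++\text{error},
\end{equation}
where $\kappa_k(t)$ is explicit and independent of $z$. The error lies between $0$ and $c(|z|-\Delta/2)^+\le cz^2/(2\Delta)$. On $[0,3]$ we have $\E Z_k(t)^2\le6\sigma^2+18r^2\theta^2$ for every control. Choose $\Delta$ large, so that these errors have total expected integral at most $\varepsilon$ and $\theta e^{-\Delta/\theta}\sum_ih_i\le\varepsilon$.

We now let $g$ imitate $\mu_t$. Refine the grid on $[0,2]$ into cells of small length $\eta$. In a cell with midpoint $t_0$, let $g$ start and end at $\Delta/2$ and visit the atoms of $\mu_{t_0}$ in turn. Each passage is linear and takes time $\eta^2$. At each atom, $g$ rests for a multiple of $\eta^2$ that is within $(2r+4)\eta^2$ of $\eta$ times the mass of that atom. Put $g=\Delta/2$ on $[2,\infty)$.

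Within a cell the atoms are fixed, the masses and $e^{-t}$ vary by $O(\eta)$, and $\E|Z_k(t)-Z_k(t_0)|\le\sigma\sqrt\eta+r\theta\eta$. Passages and rounding affect a fraction $O(r^2\eta)$ of the cell, and the integrand has polynomially bounded mean. So replacing evaluation at $g(t)$ by integration against $\mu_t$ changes $V_2$ by at most $\sqrt\eta$ times a polynomial in the earlier data, uniformly over controls. Choose $\eta$ small, so that this is at most $\varepsilon$.

Since $\sum_k(r+1-k)\Gamma\,\E Z_k=\sum_ih_i\,\E x_i$, equation~\eqref{eq:avg} now gives, to within $2\varepsilon$,
\[
V_2(x)=\text{known constant}+V_1(x)+\sum_ih_i\,\E\int_1^\infty e^{-t}(\chi(t)-1)x_i(t)\,dt .
\]
Let $Y(t)=\int_t^\infty e^{-s}(\chi(s)-1)\,ds$. Then $Y(1)=0$, $Y\le0$ on $[1,\infty)$, and $Y(t)=-e^{-t}$ for $t\ge2$. The last integral therefore equals $\int_1^\infty Y\dot x_i\,dt$, which is at least $\theta\int_1^\infty Y\,dt$. Whatever the control on $[0,1]$, this bound is attained to within $\theta e^{-\Delta/\theta}$ by moving at full speed from time $1$ until $x_i=\Delta$. Thus $\inf V_2-\inf V_1$ is a known constant, up to $3\varepsilon$.

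\subsection{Proof of Theorem~\ref{thm:univ}: Step 5 (constant coefficients)}

Call a resource of speed $u$ \emph{entering} if $0\le\dot P\le u$, and \emph{retiring} if $-u\le\dot P\le0$. Capacities must remain nonnegative. We build a system of such resources, with demand $D=d+\sigma W$ and cost
\[
V_3(P)=\E\int_0^\infty e^{-t}\Big[\sum_kc_k(D-Q_k)^++\sum_ih_iP_i\Big]dt .
\]
Separating the convex and concave kinks of $g$, write
\[
g(t)=\frac\Delta2+\sum_{j\in\mathcal E}u_j(\tau_j-t)^+-\sum_{j\in\mathcal X_0}u_j(\tau_j-t)^+,\qquad u_j>0,\quad0<\tau_j\le2 .
\]
Form $\mathcal X$ from $\mathcal X_0$ by adding one index with $(u_j,\tau_j)=(\beta,3)$. Put $\Lambda=rc$. The parameters $M\ge21(\Lambda+1)$, $\beta$, $p_{\rm buf}$ and $p_{\rm res}$ will be chosen large, in this order. For $j\in\mathcal E$, let $h_j$ be an integer within $1$ of $M(1-e^{\tau_j-3})$, so that $\Lambda\le h_j\le M$. The resources, in merit order, are as follows.

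\begin{center}
\begin{tabular}{llccccc}
\hline
Resource & Type & Initial & Speed & $h$ & Weight & Intended path $P^0$\\
\hline
leader & entering & $0$ & $\beta$ & $M$ & $M$ & $\beta t$\\
entrants $j\in\mathcal E$ & entering & $0$ & $u_j$ & $h_j$ & $0$ & $u_j(t\wedge\tau_j)$\\
buffer & retiring & $p_{\rm buf}$ & $0$ & $0$ & $M$ & $p_{\rm buf}$\\
leavers $j\in\mathcal X$ & retiring & $u_j\tau_j$ & $u_j$ & $\Lambda$ & $0$ & $u_j(\tau_j-t)^+$\\
workers $i\le r$ & retiring & $\Delta$ & $\theta$ & $h_i$ & $c$ & \\
reserve & retiring & $p_{\rm res}$ & $0$ & $0$ & $M+2$ & \\
\hline
\end{tabular}
\end{center}

The workers are the resources of Step 4, with capacities $\Delta-x_i$. Call the first four rows the \emph{base}. Set $d=p_{\rm buf}+3\beta+\sum_{j\in\mathcal E}u_j\tau_j+\Delta/2$. Let $Q_{\rm buf}$ and $Q_{\rm base}$ be the total capacities through the buffer and through the base. Along the intended paths,
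\begin{align}
D-Q^0_{\rm buf}&=\beta(3-t)+\sum_{j\in\mathcal E}u_j(\tau_j-t)^++\Delta/2+\sigma W,\label{eq:buf}\\
D-Q^0_{\rm base}&=g(t)+\sigma W-\beta(t-3)^+.\label{eq:base}
\end{align}
Until time $3$, the workers then face the demand of Step 4. We must show that leaving the intended paths gains almost nothing. Define the affine functional
\[
\mathcal L(P)=\E\int_0^\infty e^{-t}\Big[M(D-P_{\rm leader})+M\indi{t<3}(D-Q_{\rm buf})+\sum_{j\in\rm base}h_jP_j\Big]dt .
\]
Its value $\mathcal L(P^0)$ is a known constant.

\emph{Lower bound.} Put $X_j=P_j-P^0_j$ for base resources. Using $z^+\ge z$, $z^+\ge0$ and~\eqref{eq:base}, we obtain
\[
V_3(P)\ge\mathcal L(P)+V_2(x)-\Lambda\,\E\int_0^3e^{-t}\sum_j|X_j|\,dt=\mathcal L(P^0)+V_2(x)+\sum_j\E\,\ell_j ,
\]
where
\[
\ell_j=\int_0^\infty e^{-t}\big[\phi_j(t)X_j(t)-\Lambda\indi{t<3}|X_j(t)|\big]dt
\]
and $\phi_j$ is the coefficient of $P_j$ in the bracket defining $\mathcal L$.

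For the leader, $\phi_j=-M\indi{t<3}$ and $X_j\le0$. For a leaver, $\phi_j=\Lambda$ and $X_j\ge0$, because its intended path is the smallest nonnegative path allowed by its speed. For the buffer, $X_j=0$. In these three cases $\ell_j\ge0$.

For an entrant, $\phi_j=h_j-M\indi{t<3}$. Fubini's theorem and $|X_j(t)|\le\int_0^t|\dot X_j|$ give
\[
\ell_j\ge\int_0^\infty e^{-t}\big[\pi_j(t)\dot X_j-\Lambda|\dot X_j|\big]dt,\qquad\pi_j(t)=h_j-M(1-e^{t-3})^+ .
\]
We have $|\dot X_j|\le u_j$, with $\dot X_j\le0$ before $\tau_j$ and $\dot X_j\ge0$ after it. The function $\pi_j$ is nondecreasing, has slope at least $M/21$ on $[0,3]$, and satisfies $|\pi_j(\tau_j)|\le1$. The bracket is therefore nonnegative when $|t-\tau_j|\ge21(\Lambda+1)/M$, and it is at least $-(\Lambda+1)u_j$ otherwise. So $\ell_j\ge-42(\Lambda+1)^2u_j/M$. For large $M$,
\[
\inf V_3\ge\mathcal L(P^0)+\inf V_2-\varepsilon .
\]
This choice of $M$ does not depend on $\beta$, $p_{\rm buf}$ or $p_{\rm res}$.

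\emph{Upper bound.} Let the base follow $P^0$ and let the workers use any control $x$. Put $U(t)=\Delta/2+\sigma|W(t)|$. By~\eqref{eq:buf} and~\eqref{eq:base}, the difference $V_3-\mathcal L(P^0)-V_2(x)$ is at most
\[
\E\int_0^\infty e^{-t}\Big[(M+\Lambda)\big(U-\beta|t-3|\big)^++M(\beta t-D)^++(M+2)(D-p_{\rm res})^+\Big]dt .
\]
Bound the first positive part by $U$ when $|t-3|\le\beta^{-1/2}$, and by $U^2\beta^{-1/2}$ otherwise. Its contribution is at most $\varepsilon$ for large $\beta$. By~\eqref{eq:tail}, the other two contributions are at most $\varepsilon$ once $p_{\rm buf}$ and then $p_{\rm res}$ are large. Hence $\inf V_3=\mathcal L(P^0)+\inf V_2+O(\varepsilon)$.

\subsection{Proof of Theorem~\ref{thm:univ}: Step 6 (the two classes)}

Number the resources of Step 5 from $1$ to $n$. Set $\cR_s=2$, $\cC_s=1$ and $\cR_k=1+\sum_{l\ge k}c_l$. This produces the required weights, and $\cR_k\ge M+3$.

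For Class (B), set $\cC_i=h_i\in[0,M]$ and $\cI_i=\cD_i=0$. Then $J=\cR_1d-V_3$.

For Class (A), note that $h_i\ge\Lambda$ for entering resources and $h_i\le\Lambda$ for retiring ones. Set $\cC_i=\Lambda$, $\cI_i=(h_i-\Lambda)^+$ and $\cD_i=(\Lambda-h_i)^+$. The adjustment cost rate of resource $i$ is then $(h_i-\Lambda)\dot P_i$. Integrating by parts gives $J=\cR_1d-V_3+\sum_i(h_i-\Lambda)p_i$.

In both cases $\cN_i\ge3>\cN_s$, and the required orderings among the primary resources hold weakly. For a small $\eta$, add $2(n+1-i)\eta$ to $\cR_i$ and $(n+1-i)\eta$ to $\cC_i$, and widen each velocity interval by $\eta$ at both ends. All required inequalities become strict. By Lemma~\ref{lem:stab}, $J^*$ changes by at most $\varepsilon$.

Finally, divide the demand and the physical data by the integer $\sigma$, and multiply all rewards and costs by $\sigma$. This leaves $J^*$ unchanged and makes the volatility one. Collecting the known constants from Steps 3--6 gives $\kappa$. \hfill$\square$

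\subsection{Proof of Theorem~\ref{thm:pspace}: Hardness}

It is PSPACE-complete to decide a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,\varphi$ with $\varphi$ in conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of each variable by fresh innermost existential variables, and tie these to the original by a cycle of implications.

\emph{The protocol.} We recall the protocol of~\cite{Shen}. Let $G_T=\prod_{\text{clauses}}\big(1-\prod_{\text{literals }l}(1-l)\big)$, reading $\neg x$ as $1-x$. Each of the following operators acts on one variable $x$, through the restrictions $G|_0$ and $G|_1$ to $x=0$ and $x=1$:
\[
\forall G=G|_0\,G|_1,\qquad\exists G=1-(1-G|_0)(1-G|_1),\qquad\mathsf LG=(1-x)G|_0+x\,G|_1 .
\]
Let $O_1,\dots,O_T$ be the sequence $\mathsf Q_1,\mathsf L_1,\mathsf Q_2,\mathsf L_1,\mathsf L_2,\dots,\mathsf Q_k,\mathsf L_1,\dots,\mathsf L_k$, where subscripts name the variable, and put $G_{j-1}=O_jG_j$. Every $G_j$ has degree at most three in each variable, and $G_0$ is the truth value. Work over a field $\mathbb F$ whose order is a power of two in $[6T,12T)$.

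The verifier keeps a point and a claimed value, initially $1$. In round $j$, the prover sends a polynomial of degree at most three, claimed to be $G_j$ as a function of the variable of $O_j$, with the other variables fixed at the current point. The verifier checks that applying $O_j$ gives the current claim. It then redraws that coordinate uniformly and takes the value of the polynomial there as the new claim. At the end it checks the claim against $G_T$.

For a true formula, the truthful prover is always accepted. A false claim that passes the check remains false except with probability $3/|\mathbb F|$. So a false formula is accepted with probability at most $1/2$.

\emph{A path problem.} Each field element is drawn using fair coins. If the verifier may reread old coins, it need not store the point. It reads coins in a fixed order, evaluates $G_T$ one literal at a time, and stores only $O(1)$ field elements and a rejection flag. Its configurations therefore form a layered graph of polynomial size, with a source, a sink and, say, $L$ layers of edges.

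A prover step has one edge per message. A step that reads a coin has two \emph{coin edges}, one for each value. Final configurations have an edge to the sink, called \emph{rejecting} if the verifier has rejected. A traveler crosses this graph and learns each coin on reaching the first layer that reads it. Let the length $\ell_e$ of an edge be $1$ if it is rejecting or disagrees with its coin, and $0$ otherwise.

A path of length zero is an accepting run, and each message is chosen before the coins of its round are known. The least expected length is therefore $0$ for a true formula and at least $1/2$ for a false one.

\emph{A multistage program.} Represent coin $i$ by the sign of a chance variable $\xi_i$, and introduce a decision $y_e\in[0,1]$ for each edge. Order the decisions by layer, and place $\xi_i$ just before the first layer that reads coin $i$. For a coin edge $e$, let $i(e)$ be its coin and $s_e=\pm1$ the value it presumes. Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the sums of $y_e$ into and out of node $x$, with $\mathrm{in}(\text{source})=1$. If there are $E$ coin edges, put $\rho=10E$ and
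\[
F=\sum_{e\text{ rejecting}}y_e+\sum_{\text{coin edges }e}\big(y_e-\rho s_e\xi_{i(e)}\big)^++L\sum_{x\ne\text{sink}}|\mathrm{out}(x)-\mathrm{in}(x)| .
\]
This is a program $S$ of polynomial size. Let $\kappa_0=E\rho/\sqrt{2\pi}$, the mean of the middle sum at $y=0$.

If the formula is true, take $y$ to be the indicator of the truthful run. The first and last sums vanish. A term of the middle sum exceeds its value at $y=0$ by at most $\indi{|\rho\xi_{i(e)}|\le1}$. Hence $\val(S)\le\kappa_0+E/\rho=\kappa_0+1/10$.

Suppose the formula is false. Since $(y-z)^+\ge(-z)^++y\indi{z<0}$, the first two sums have mean at least $\kappa_0+\E\sum_ey_e\ell_e$. Let $U(x)\in[0,L]$ be the traveler's least expected remaining length at $x$, given the coins known there. For an edge $e$ from $x$ to $x'$, we have $U(x)\le\ell_e+\E[U(x')\mid\cG_e]$, where $\cG_e$ is generated by the chance variables before $y_e$. Multiply by $y_e\ge0$, take expectations and sum:
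\[
\E\sum_ey_e\ell_e\ge\E\,U(\text{source})+\E\sum_{x\ne\text{sink}}U(x)\big(\mathrm{out}(x)-\mathrm{in}(x)\big).
\]
The last sum in $F$ covers the last term here, so $\val(S)\ge\kappa_0+1/2$.

Apply Theorem~\ref{thm:univ} with $\varepsilon=1/10$. Then $J^*\ge\kappa-\kappa_0-1/5$ for a true formula, and $J^*\le\kappa-\kappa_0-2/5$ for a false one. Multiply all rewards and costs by $10$, and take a rational $\bar J$ within $1/2$ of $10(\kappa-\kappa_0)-7/2$. This proves hardness in both classes.

\subsection{Proof of Theorem~\ref{thm:pspace}: Polynomial space}

Extend~\eqref{eq:rate} to all $P\in\R^n$, and let $A_1$ bound the economic data. Define
\[
\psi(P,u,D)=N(P,D)-\sum_i\big(\cI_iu_i^++\cD_iu_i^-+A_1P_i^-\big).
\]
Replacing a path $P$ by $P^+$ does not decrease $\psi(P,\dot P,D)$. We may therefore use the rate $\psi$ and drop the constraint $P\ge0$. The function $\psi$ is concave and piecewise linear, with a polynomially bounded Lipschitz constant. Truncating time at a large integer $H$ changes the objective by at most $\varepsilon$.

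Take a small step $\delta$ and put $T=H/\delta$. Partition the range of each Brownian increment into $\nu$ equally likely intervals. Represent the interval containing the $k$th increment by a number $\zeta_k$ that is a multiple of $1/\nu$. For $\nu$ polynomial in $1/\delta$, the mean absolute error can be made at most $\delta^2$. Let $e_k$ be $e^{-k\delta}$ rounded to a multiple of $\delta$, and consider
\[
\Phi(u)=\E\sum_{k=0}^{T-1}\delta\,e_k\,\psi\Big(p+\delta\sum_{l<k}u_l,\ u_k,\ d+bk\delta+\sigma\sum_{1\le l\le k}\zeta_l\Big).
\]
Here $u_k$ obeys the velocity bounds and depends on the intervals containing the first $k$ increments.

Every such $u$ defines a control with piecewise-constant velocity. Its truncated objective differs from $\Phi(u)$ by at most $\sqrt\delta$ times a polynomial in $H$ and the size. Conversely, given a control $P$, set $u_0=0$, and let $u_k$ be the conditional expectation of $(P(k\delta)-P((k-1)\delta))/\delta$ given all $T$ intervals. By independence, $u_k$ depends only on the first $k$ of them. Jensen's inequality shows that $\Phi(u)$ is at least the truncated objective of $P$, minus an error of the same form. So $|\max\Phi-J^*|\le2\varepsilon$ for small $\delta$.

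Maximize $\Phi$ by projected supergradient ascent from $u=0$, in the norm $(\E\sum_k|u_k|^2)^{1/2}$. A supergradient is obtained by choosing a slope of $\psi$ in each term and scenario, and then conditioning the $k$th component on the first $k$ intervals. Projection is coordinatewise clipping. Some polynomially bounded $G$ exceeds both the diameter of the feasible set and the norms of these supergradients. With step size $1/s$, the standard estimate shows that the best of the first $s^2$ iterates is within $G^2/s$ of the maximum. Take $s=\lceil G^2/\varepsilon\rceil$.

All the supergradients have a common denominator of polynomial bit length, and hence so do all the iterates. A coordinate of an iterate is computed by looping over the $\nu^T$ scenarios and recursively requesting coordinates of the previous iterate. The recursion has depth $s^2$ and needs polynomial space at each level. The values of $\Phi$ are computed in the same way. Rescaling $\varepsilon$ completes the proof. \hfill$\square$

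\subsection{Proof of Corollary~\ref{cor:policy}}

The value of a digital policy can be estimated to within $1/8$, with high probability, in time polynomial in its length and the size of the instance. To do so, truncate the horizon, use a Riemann sum on a polynomially fine refinement of the slots, and average independent simulations. The variance is polynomially bounded. Normal variables can be sampled accurately enough that the rounded observations have the correct law up to an exponentially small error in total variation.

Given a formula, construct the instance and the threshold $\bar J$ of Theorem~\ref{thm:pspace}. Accept a proposed digital policy if its estimated value exceeds $\bar J+3/8$. For a true formula, the hypothesis provides a policy of polynomial length with value at least $\bar J+3/4$. For a false formula, every policy has value at most $\bar J$. Thus $\PSPACE\subseteq\mathrm{MA}$, and the reverse inclusion is standard. If the policy can be found in randomized polynomial time, the same test gives $\PSPACE=\mathrm{BPP}$. \hfill$\square$

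\section{Proofs of Results in Section~\ref{sec:pool}}

\subsection{Proof of Theorem~\ref{thm:pool}}

Let $m_i=p_i+\theta_{u,i}+|\theta_{\ell,i}|$, so that $\sum_im_i\le1$. Resources with $m_i=0$ can be ignored. Round all economic data down to multiples of $\varepsilon$. Round the ratios $p_i/m_i$, $\theta_{u,i}/m_i$ and $|\theta_{\ell,i}|/m_i$ down in the same way, and multiply them by $m_i$ to obtain new physical data. The rewards remain weakly ordered. By Lemma~\ref{lem:stab}, the rounded instance has value within $6\varepsilon$ of $J^*$.

Group the resources by their seven rounded numbers. There are at most $(1+1/\varepsilon)^7$ groups. In a group $G$, set $w_i=m_i/\sum_{j\in G}m_j$. Given a policy for the rounded instance, replace each $P_i$ by $w_i\sum_{j\in G}P_j$. The result is a policy, because the physical data within a group are proportional to the $w_i$. The rate~\eqref{eq:rate} is unchanged, since it depends on $P$ only through the total holding cost and the total capacity at each reward level. Adjustment costs do not increase, by subadditivity of $z^+$ and $z^-$. So these contracts lose nothing in the rounded instance.

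Now add to each $P_i$ the constant removed from $p_i$ by rounding. This gives a policy for the original instance that obeys the contracts. By the estimates in the proof of Lemma~\ref{lem:stab}, its value falls by at most $4\varepsilon$. This proves the first assertion.

The same argument shows that merging each group into one resource preserves the value of the rounded instance. Round the physical data of the merged instance down to multiples of $\varepsilon^8$, and round $d$, $b$ and $\sigma$ toward zero to multiples of $\varepsilon$. The value changes by $O(\varepsilon)$, by Lemma~\ref{lem:stab} and because $N$ is $1$-Lipschitz in $D$. The resulting instance has size $\poly(1/\varepsilon)$ and is built in time $\poly(L,1/\varepsilon)$. On it, the polynomial-space algorithm of Theorem~\ref{thm:pspace} runs in time $2^{\poly(1/\varepsilon)}$. Rescaling $\varepsilon$ completes the proof. \hfill$\square$

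\end{document}
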